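\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\def\sign{\mathrm{sign}}
\def\Sign{\mathrm{Sign}}
\def\sech{\mathrm{sech}}
\def\df{\mathrm{df}}
\def\hbeta{\hat{\beta}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cK{\mathcal{K}}

\title{Stagewise Denoising, Signal by Signal: \\
A Guarantee for Trend Filtering and a Gap for Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual stagewise algorithm of \citet{stagewise} denoises a vector by
repeatedly subtracting a small multiple of $D^T\sign(D\beta)$, where
$\|D\beta\|_1$ is a generalized lasso penalty. Experiments suggest
that its iterates estimate the signal about as well as the exact
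solutions do, although the two paths generally differ. We study
whether this holds at each individual signal, under Gaussian noise and
for sufficiently small step sizes.

For trend filtering of any fixed order on $n$ evenly spaced points, it
holds up to logarithms. At every signal and every tuning parameter
value, the stagewise risk is at most $C\log^4 n$ times the risk of the
exact solution. For image denoising it fails. On an $n$-pixel image
with one horizontal edge, whose contrast is at least a multiple of
$\sqrt{\log n}$ noise standard deviations, the exact solution has mean
squared error $O(n^{-3/4}\log^2 n)$. With high probability, every
stagewise iterate has mean squared error of order at least $n^{-1/2}$.
\end{abstract}

\section{Introduction}

In a denoising setting, suppose that we observe
\begin{equation}
\label{eq:model}
y=\beta^*+z \in \R^n, \qquad z\sim N(0,\sigma^2 I),
\end{equation}
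and wish to estimate $\beta^*$. Given a penalty matrix $D$, the
{\it generalized lasso} estimate is
\begin{equation}
\label{eq:exact}
\hbeta_\lambda(y)=\argmin_{\beta\in\R^n}\;
\frac12\|y-\beta\|_2^2+\lambda\|D\beta\|_1 .
\end{equation}
When $D$ takes $r$th order differences along $1,\ldots,n$, this is
{\it trend filtering}, which fits piecewise polynomials of degree
$r-1$. When $D$ is the edge incidence matrix of a 2d grid, it is the
{\it 2d fused lasso}, or total variation image denoising.
\citet[Section 3.5]{stagewise} applied his general stagewise framework
to the dual of \eqref{eq:exact}, and obtained the following
alternative to solving it.

\begin{algorithm}[\textbf{Dual stagewise procedure}]
\label{alg:stage}
\hfill\par\smallskip\noindent
Choose a step size $\epsilon>0$ and set $\beta^{(0)}=y$. For
$k\geq 1$, with $\sign(0)=0$, let
\[
\beta^{(k)}=\beta^{(k-1)}-\epsilon\, D^T\sign(D\beta^{(k-1)}).
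\]
\end{algorithm}

The elapsed time $k\epsilon$ plays the role of $\lambda$. The iterates
need not approach solutions of \eqref{eq:exact} as $\epsilon\to0$. A
central thesis of \citet{stagewise} is that this matters little,
because stagewise estimates are statistically competitive with exact
solutions even when the paths disagree. His evidence consists of error
curves at particular signals, and he leaves the theory open.

A bound on the worst-case risk over a ball $\{\|D\beta^*\|_1\leq t\}$
would not settle the matter. The exact solution is valued for doing
far better than its worst case at structured signals, and a competitor
should do so too. We therefore compare the stagewise risk with
\[
R(\lambda)=\E\|\hbeta_\lambda(y)-\beta^*\|_2^2
\]
at the same signal $\beta^*$.

\subsection{Summary of our contributions}

The following statements concern the model \eqref{eq:model}. Each
requires a small step size, quantified in the corresponding result.

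\begin{enumerate}
\item {\it Competitive at every signal, for trend filtering.} For each
  order $r$, with evenly spaced inputs, the risk of $\beta^{(k)}$ is
  at most $C\log^4 n\cdot R(k\epsilon)$. Here $C$ depends only on $r$,
  and nothing is assumed about $\beta^*$ (Theorem \ref{thm:main}).

\item {\it Adaptive rates and a stopping rule.} For $r\geq2$,
  stagewise attains a nearly parametric rate on discrete splines with
  well-separated knots (Corollary \ref{cor:spline}). When $\sigma$ is
  known, a data-driven version comes within $C\log^4 n$ of the best
  tuned exact solution at every signal (Corollary \ref{cor:stop}).

\item {\it Not competitive at every signal, for images.} On an image
  with a single horizontal edge of high enough contrast, the entire
  stagewise path is worse than the exact solution by a factor of order
  at least $n^{1/4}/\log^2 n$ (Theorem \ref{thm:image}).
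\end{enumerate}

Section \ref{sec:properties} gives basic properties and related work.
Sections \ref{sec:tf} and \ref{sec:image} treat trend filtering and
images. Proofs are in the appendix.

\section{Properties of the dual stagewise procedure}
\label{sec:properties}

\subsection{The limiting flow}

Let $\Sign(p)$ be the set of vectors $v$ with $\|v\|_\infty\leq1$ and
$v_ip_i=|p_i|$ for all $i$. For every $y$ there is a unique absolutely
continuous curve $x(s)$, $s\geq0$, with
\begin{equation}
\label{eq:flow}
x(0)=y, \qquad x'(s)=-D^Tv(s), \quad v(s)\in\Sign(Dx(s))
\quad\text{for almost all $s$}
\end{equation}
\citep[Theorem 3.1]{brezis}. This is the subgradient flow of the
penalty, and we write $\Phi_s y=x(s)$. The next lemma collects
standard facts, which we verify in Appendix \ref{app:basic}.

\begin{lemma}
\label{lem:basic}
Let $D$ be any matrix, and let $L=\max_{\|v\|_\infty\leq1}\|D^Tv\|_2$.
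\begin{itemize}
\item[(a)] The distance $\|\Phi_sy-\Phi_sy'\|_2$ is nonincreasing in
  $s$. If $D$ is an edge incidence matrix, then also
  $\|\Phi_sy-\Phi_sy'\|_\infty\leq\|y-y'\|_\infty$.
\item[(b)] $\|\beta^{(k)}-\Phi_{k\epsilon}y\|_2^2\leq2k\epsilon^2L^2$.
\item[(c)] $\|\Phi_sy-y\|_2\leq s\|D^Tw\|_2$ for all $w\in\Sign(Dy)$.
  If $s\leq\lambda$, then
  $\|\Phi_sy-y\|_2\leq3\|\hbeta_\lambda(y)-y\|_2$.
\end{itemize}
\end{lemma}

For first differences on a line, $\Phi_\lambda y=\hbeta_\lambda(y)$
for all $y$ and $\lambda$ \citep{steidl}. This identity already fails
for second differences. Take $n=5$ and $Dy=(10,-1,10)$. The middle
entry of $D\hbeta_\lambda(y)$ is zero for all $\lambda\in[1/14,1/2]$.
The middle entry of $D\Phi_sy$ reaches zero at $s=1/14$ and then
increases at rate 2.

\subsection{Related work}

The relation between forward stagewise regression and the lasso was
established by \citet{lars}, and \citet{freund} interpreted forward
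stagewise as subgradient descent. In imaging, \eqref{eq:flow} is known
as total variation flow. \citet{bungert} give conditions under which
such a flow equals the penalized path, and \citet{kirisits} show that
the two can differ on graphs. These comparisons do not address risk.

The closest precedent for Theorem \ref{thm:main} is due to
\citet{ali}. They show that least squares gradient flow has at most
1.69 times the risk of ridge regression, at every signal and along the
whole path. Both of those estimators are linear and are diagonal in a
common basis, which has no counterpart here. For nonlinear iterations,
\citet{wegel} bound the risk of early-stopped mirror descent by local
Gaussian widths, and compare its worst-case risk with that of
constrained least squares. \citet{paik} derive risk bounds from basic
inequalities for first-order methods. Both papers study descent on the
loss, whereas Algorithm \ref{alg:stage} descends on the penalty.

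For exact trend filtering, minimax rates are in \citet{trendfilter},
building on \citet{mammen}. Adaptive rates are in \citet{guntuboyina}
and \citet{ortelli}. For images, \citet{hutter} prove oracle
inequalities. \citet{chatterjee} obtain the rate $n^{-3/4}$, up to
logarithms, for the ideally constrained estimator on images made of a
few rectangles. Thus the new part of Theorem \ref{thm:image} is its
lower bound. We know of no earlier signal-by-signal risk comparison
for Algorithm \ref{alg:stage} where the two paths differ.

Several of our tools have precedents. Decay of a singular diffusion is
derived from an energy identity and the slow growth of a weak norm by
\citet{giga}. Lemma \ref{lem:local} uses a localized argument of this
kind, with noisy initial data. Condition \eqref{eq:multi} is the
multiresolution condition used by \citet{davies}. The interpolating
sign vectors in Appendices \ref{app:cors} and \ref{app:image} follow
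\citet{dalalyan} and \citet{ortelli}. The data splitting device in
Corollary \ref{cor:stop} is standard; see \citet{oliveira}.

\section{Risk bounds for trend filtering}
\label{sec:tf}

Fix $r\geq1$ and $n\geq2r$. Write $\Delta f(i)=f(i+1)-f(i)$, and let
$Df=\Delta^rf\in\R^{n-r}$. The {\it knots} of $f$ are the indices $i$
with $(Df)_i\neq0$, and their number is $\|Df\|_0$. The letter $C$
denotes a constant that depends only on $r$ and may change between
lines.

\subsection{Comparison to the exact solution}

The degrees of freedom of the exact solution satisfy
\begin{equation}
\label{eq:df}
\df(\lambda):=\sigma^{-2}\,\E\langle z,\hbeta_\lambda(y)\rangle
= r+\E\|D\hbeta_\lambda(y)\|_0 .
\end{equation}
This is the formula of \citet{lassodf}, specialized to an identity
design and a penalty matrix of full row rank. Our main result is
proved in Appendix \ref{app:main}.

\begin{theorem}
\label{thm:main}
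Consider the model \eqref{eq:model} with any $\beta^*\in\R^n$, and fix
any $\lambda>0$. Run Algorithm \ref{alg:stage} for
$k\geq n\lambda^2/\sigma^2$ steps of size $\epsilon=\lambda/k$. Then
\[
\E\|\beta^{(k)}-\beta^*\|_2^2
\;\leq\; C\big(R(\lambda)+\sigma^2\,\df(\lambda)\log^3n\big)
\;\leq\; C'\log^4n\cdot R(\lambda),
\]
where $C,C'$ depend only on $r$.
\end{theorem}

\noindent
{\it Remark 1.} The right-hand side is the actual risk of the exact
solution. Hence any bound on that risk, for any class of signals,
carries over to stagewise at the cost of $\log^4 n$.

\smallskip\noindent
{\it Remark 2.} The number of steps is large, and the theorem makes no
claim about speed. The condition on $k$ is used only to pass from the
iterates to the flow.

\subsection{Stability under noise}

The difficulty is that $\Phi_sy$ satisfies no optimality condition for
\eqref{eq:exact}, so the usual basic inequality is unavailable. Lemma
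\ref{lem:basic}(a) bounds the effect of the noise only by
$\|z\|_2^2\approx n\sigma^2$. The following deterministic result
replaces $n$ by a count of polynomial pieces. Define
\[
a=r-\tfrac12, \qquad Q(t)=1+\frac{n}{\max\{1,t^{1/a}\}} .
\]

\begin{theorem}
\label{thm:stable}
Let $r\geq2$. Suppose that $z\in\R^n$ and $\nu>0$ satisfy
\begin{equation}
\label{eq:multi}
\Big|\sum_{i\in I}z_i\Big|\leq\nu\sqrt{|I|}
\quad\text{for all intervals $I\subseteq\{1,\ldots,n\}$}.
\end{equation}
Then for all $\theta\in\R^n$ and $s\geq0$,
\[
\|\Phi_s(\theta+z)-\Phi_s\theta\|_2^2
\leq C\nu^2\big(\|D\theta\|_0\log^2n+Q(s/\nu)\big).
\]
\end{theorem}

The locations, signs and sizes of the knots of $\theta$ are arbitrary.
The proof, in Appendix \ref{app:stable}, pairs the length scale $\ell$
with the time $\nu\ell^a$. By that time, a window of length $\ell$
well away from the knots retains squared error $O(\nu^2)$, whatever
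happens elsewhere. Near a knot we prove no decay. Instead we enclose
the knots in a region that grows with $\ell$, and show that error can
enter it only through windows that have already been denoised. Each
doubling of $\ell$ involves $O(\log n)$ such windows per knot.

Taking expectations gives an oracle inequality.

\begin{corollary}
\label{cor:oracle}
Let $r\geq2$ and $nk\epsilon^2\leq\sigma^2$, and put $s=k\epsilon$.
Under \eqref{eq:model}, for every $b\in\R^n$,
\begin{multline*}
\E\|\beta^{(k)}-\beta^*\|_2^2\leq C\Big(\|\Phi_s\beta^*-\beta^*\|_2^2
+\|\beta^*-b\|_2^2 \\
+\sigma^2\|Db\|_0\log^3n+\sigma^2Q(s/\sigma)\log^2n\Big).
\end{multline*}
\end{corollary}

To deduce Theorem \ref{thm:main}, we show that the exact solution also
pays for each of these terms, up to logarithms.

\begin{lemma}
\label{lem:exact}
Let $\lambda>0$ and
$V=\E\|\hbeta_\lambda(y)-\E\hbeta_\lambda(y)\|_2^2$, so that
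$V\leq R(\lambda)$. Then
\[
\sigma^2Q(\lambda/\sigma)\leq CV, \qquad
V\leq\sigma^2\df(\lambda)\leq CV\log n,
\]
and $\|\hbeta_\lambda(\beta^*)-\beta^*\|_2^2\leq
2R(\lambda)+2\sigma^2\df(\lambda)$.
\end{lemma}

\subsection{Adaptivity and choice of stopping time}

We record two further consequences, proved in Appendix \ref{app:cors}.

\begin{corollary}
\label{cor:spline}
Let $r\geq2$ and $1\leq\ell\leq n$. Suppose that the knots of
$\beta^*$, together with $0$ and $n-r+1$, are pairwise at least $\ell$
apart. If $k\epsilon=\sigma\ell^a$ and $nk\epsilon^2\leq\sigma^2$,
then under \eqref{eq:model},
\[
\frac1n\E\|\beta^{(k)}-\beta^*\|_2^2\leq\frac{C\sigma^2\log^3n}{\ell}.
\]
\end{corollary}

With $K$ knots and $\ell$ of order $n/(K+1)$, this is the parametric
rate $\sigma^2(K+1)/n$, times $\log^3n$.

\begin{corollary}
\label{cor:stop}
Let $r\geq2$, and assume \eqref{eq:model} with $\sigma$ known. Draw
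$z'\sim N(0,\sigma^2I)$ independently of $y$. Run Algorithm
\ref{alg:stage} from $y+z'$ with $\epsilon=\sigma/n^{r+1}$, and let
$\hat k$ minimize $\|y-z'-\beta^{(k)}\|_2$ over $0\leq k\leq n^{2r+1}$.
Then for every $\beta^*\in\R^n$,
\[
\E\|\beta^{(\hat k)}-\beta^*\|_2^2\leq
C\log^4n\cdot\inf_{\lambda>0}R(\lambda).
\]
\end{corollary}

\section{Suboptimality in image denoising}
\label{sec:image}

Now let $D$ be the edge incidence matrix of the $N\times N$ grid, with
$N=2H\geq4$ and $n=N^2$. The next result is proved in Appendix
\ref{app:image}.

\begin{theorem}
\label{thm:image}
In the model \eqref{eq:model}, let $\beta^*$ equal $A$ on rows
$1,\ldots,H$ and $-A$ on the other rows, where
$A\geq4\sigma\sqrt{\log n}$.
\begin{itemize}
\item[(a)] For $\lambda=16\sigma n^{1/8}\sqrt{\log n}$ and a universal
  constant $C$,
  \[ R(\lambda)\leq C\sigma^2n^{1/4}\log^2n. \]
\item[(b)] With probability tending to one as $n\to\infty$,
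  simultaneously for all step sizes $0<\epsilon\leq A/(400N^3)$,
  \[ \inf_{k\geq0}\|\beta^{(k)}-\beta^*\|_2^2\geq\sigma^2n^{1/2}/625. \]
\end{itemize}
\end{theorem}

\noindent
{\it Remark 1.} The cause is a bias that the algorithm cannot undo.
Consider the row just below the edge. Each of its pixels is pulled up
by its neighbor across the edge, and the neighbor below can at best
cancel this pull. So the row sum never decreases while the edge
survives. In the early steps, noise prevents the cancellation in a
constant fraction of columns, and the row mean rises by a multiple of
$\sigma$. The exact solution at a large $\lambda$ is not tied to what
happened at smaller values.

\smallskip\noindent
{\it Remark 2.} Part (b) covers every stopping rule, including one
that knows $\beta^*$. The gap is asymptotic and the constant in (b) is
small, so the theorem is compatible with the close agreement that
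\citet{stagewise} observed on a $300\times200$ image.

\section{Discussion}

For Gaussian trend filtering with small steps, the thesis that
stagewise estimates compete with exact solutions holds at every
signal, up to logarithms. For image denoising it fails by a power of
$n$. The proofs suggest a common explanation. Error acquired near a
singularity of the signal can persist. A knot on a line has few
neighbors, whereas an edge in an image has order $\sqrt n$ of them.

We do not know whether any logarithm is needed in Theorem
\ref{thm:main}, or whether the reverse inequality holds. Unevenly
spaced inputs, large step sizes and other losses are not covered. It
is also open whether Theorem \ref{thm:image}(b) holds when $A/\sigma$
is fixed.

\appendix
\allowdisplaybreaks
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}
\label{app:basic}

Differential inequalities are understood to hold almost everywhere.
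We repeatedly use
\begin{equation}
\label{eq:mono}
(v_i-\bar v_i)(Dx-D\bar x)_i\geq0 \quad\text{for all $i$, when
$v\in\Sign(Dx)$ and $\bar v\in\Sign(D\bar x)$}.
\end{equation}

(a) If $f$ is the difference of two flows, then
$\frac12(\|f\|_2^2)'=-\langle v-\bar v,Df\rangle\leq0$. For an
incidence matrix and a constant $c$, each entry of $D(f-c)_+$ is a
nonnegative multiple of the same entry of $Df$. So $\|(f-c)_+\|_2^2$
is nonincreasing too. Apply this to $\pm f$ with $c=\|f(0)\|_\infty$.

(b) For $s=k\epsilon+\tau$ with $0\leq\tau\leq\epsilon$, let
$x(s)=\beta^{(k)}-\tau D^Tv$, where $v=\sign(D\beta^{(k)})$. Let
$\bar v$ be the sign vector of the flow. By \eqref{eq:mono},
\[
\tfrac12\tfrac{d}{ds}\|x(s)-\Phi_sy\|_2^2\leq
\tau\langle D^T(v-\bar v),D^Tv\rangle\leq2\tau L^2 .
\]
Each step therefore adds at most $2\epsilon^2L^2$ to the squared
distance.

(c) By \eqref{eq:mono}, $\frac12\frac{d}{ds}\|\Phi_sy-y\|_2^2\leq
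-\langle D^Tw,\Phi_sy-y\rangle$, which gives the first claim. Next,
$b=\hbeta_\lambda(y)$ satisfies the optimality condition
\begin{equation}
\label{eq:kkt}
y-b=\lambda D^Tw \quad\text{for some $w\in\Sign(Db)$}.
\end{equation}
Thus $\|\Phi_sb-b\|_2\leq\|y-b\|_2$ for $s\leq\lambda$. Part (a) and
the triangle inequality give the second claim. \qed

\subsection{Proof of Theorem \ref{thm:stable}}
\label{app:stable}

We use three elementary inequalities for differences, Lemmas
\ref{lem:interp}--\ref{lem:comm}, which are proved after the theorem.
Products of vectors are entrywise, so that
$\|\omega\Delta^pf\|_1=\sum_{i\leq n-p}\omega(i)|\Delta^pf(i)|$. A
weight $\omega\geq0$ is {\it $\ell$-slow} if
$\omega(i)\leq e^{|i-i'|/\ell}\omega(i')$ for all $i,i'$. For
$\ell\geq1$, put
\[
\varphi_{c,\ell}(i)=\sech\big((i-c)/\ell\big).
\]
This weight is $\ell$-slow and has sum at most $C\ell$. Every
derivative of $\sech$ is $\sech$ times a polynomial in $\tanh$, so
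$|\Delta^p\varphi_{c,\ell}|\leq C\ell^{-p}\varphi_{c,\ell}$ for
$p\leq r$.

Let $\cK$ be the set of knots of $\theta$, and let $K=|\cK|$. Write
$d(i)$ for the distance from $i$ to $\cK$, which is infinite if $K=0$.
Set $B=2r\log n$. The first step is a decay estimate away from the
knots.

\begin{lemma}
\label{lem:local}
Assume $r\geq2$ and \eqref{eq:multi}. Let $1\leq\ell\leq n$, and let
$c\in\{1,\ldots,n\}$ satisfy $d(c)\geq B\ell$. Put
$\varphi=\varphi_{c,\ell}$, $T=\nu\ell^a$ and
$h(s)=\Phi_s(\theta+z)-\theta$. Then
\[
\sup_{2^{-a}T\leq s\leq T}\|\varphi h(s)^2\|_1\leq C\nu^2, \qquad
\int_{2^{-a}T}^T\|\varphi Dh(s)\|_1\,ds\leq C\nu^2 .
\]
\end{lemma}

\begin{proof}
Let $0<s\leq T$, and write $\rho^2=\|\varphi h^2\|_1$ and
$G=\|\varphi Dh\|_1$. Cauchy--Schwarz gives
$\|\varphi h\|_1\leq C\sqrt\ell\,\rho$. Lemma \ref{lem:comm}, with
$\omega=\varphi$ and $\eta$ a small constant, then gives
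\begin{equation}
\label{eq:comm}
\|D(\varphi h)-\varphi Dh\|_1\leq0.1\,G+C\ell^{-a}\rho .
\end{equation}

\smallskip\noindent
{\it The decrease of $\rho$ in terms of $G$.} Let $v$ be the sign
vector of the flow. For $i\notin\cK$ we have $(D\theta)_i=0$, so
$v_i(Dh)_i=|(Dh)_i|$. The knots carry little weight, since
$\sum_{i\in\cK}\varphi(i)\leq2ne^{-B}=2n^{-2a}\leq2\ell^{-2a}$. As
$\varphi$ is $\ell$-slow, $\|\varphi(Dh)^2\|_1\leq C\rho^2$. By
Cauchy--Schwarz, $\sum_{i\in\cK}\varphi(i)|(Dh)_i|\leq C\ell^{-a}\rho$.
Hence $\langle v,\varphi Dh\rangle\geq G-C\ell^{-a}\rho$, and
\eqref{eq:comm} yields
\begin{equation}
\label{eq:energy}
\tfrac12(\rho^2)'=-\langle v,D(\varphi h)\rangle
\leq-0.9\,G+C\ell^{-a}\rho .
\end{equation}

\smallskip\noindent
{\it A lower bound on $G$.} Integrating \eqref{eq:flow} shows that
$|\langle h(s)-z,f\rangle|\leq s\|Df\|_1$ for every vector $f$. Taking
$f=\varphi h(s)$ gives
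\[
\rho^2\leq|\langle z,\varphi h\rangle|+s\|D(\varphi h)\|_1 .
\]
Apply Lemma \ref{lem:noise}(b) with $m=\kappa\ell(s/T)^{1/a}$, for
which $\nu m^a=\kappa^as$. For a small enough constant
$\kappa\in(0,1]$,
\[
|\langle z,\varphi h\rangle|\leq0.1\,s\|D(\varphi h)\|_1
+C\nu(T/s)^{1/(2a)}\rho .
\]
We have $s\ell^{-a}\leq\nu$, and $1/(2a)\leq1/3$ because $r\geq2$.
Together with \eqref{eq:comm}, this gives
\begin{equation}
\label{eq:coercive}
\rho^2\leq1.21\,sG+C\nu(T/s)^{1/3}\rho .
\end{equation}

\smallskip\noindent
{\it Combining the two.} Multiply \eqref{eq:energy} by $2s$. Use
$1.8\geq1.21$, \eqref{eq:coercive} and $s\ell^{-a}\leq\nu$, and then
Young's inequality, to get
\[
s(\rho^2)'\leq-\rho^2+C\nu(T/s)^{1/3}\rho
\leq-\tfrac56\rho^2+C\nu^2(T/s)^{2/3}.
\]
Equivalently, $(s^{5/6}\rho^2)'\leq C\nu^2T^{2/3}s^{-5/6}$.
Integrating from $0$ gives $\rho(s)^2\leq C\nu^2(T/s)^{2/3}$, which
proves the first claim. The second follows by integrating
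\eqref{eq:energy} over $[2^{-a}T,T]$, since $T\ell^{-a}=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $f(t)=\Phi_t(\theta+z)-\Phi_t\theta$ and $\ell=(s/\nu)^{1/a}$. By
Lemma \ref{lem:basic}(a), $\|f(t)\|_2^2$ is nonincreasing, and it
starts at $\|z\|_2^2\leq n\nu^2$. This settles the case $\ell<1$, and
reduces the case $\ell>n$ to $\ell=n$. So assume $1\leq\ell\leq n$.
Define
\[
J=\lfloor\log_2\ell\rfloor, \qquad \ell_j=2^{j-J}\ell, \qquad
s_j=\nu\ell_j^a, \qquad j=0,\ldots,J .
\]
Then $1\leq\ell_0<2$, $s_J=s$ and $s_{j-1}=2^{-a}s_j$.

\smallskip\noindent
{\it Away from the knots.} Suppose that $U\subseteq\{1,\ldots,n\}$
satisfies $d\geq B\ell_j$ on $U$, and is covered by $q$ intervals of
length $\ell_j$. Choose a point $c\in U$ from each interval that meets
$U$, and let $\omega$ be the sum of the weights $\varphi_{c,\ell_j}$.
Then $\omega$ is $\ell_j$-slow, and $\omega\geq1/2$ on $U$. Apply
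Lemma \ref{lem:local} at each $c$, once with noise $z$ and once with
noise $0$. Using also
$\|\varphi_{c,\ell_j}f\|_1\leq
C(\ell_j\|\varphi_{c,\ell_j}f^2\|_1)^{1/2}$, we obtain
\begin{equation}
\label{eq:quiet}
\sum_{i\in U}f_i(s_j)^2\leq Cq\nu^2, \qquad
\int_{2^{-a}s_j}^{s_j}\big(\|\omega Df\|_1
+\ell_j^{-r}\|\omega f\|_1\big)\,dt\leq Cq\nu^2 .
\end{equation}
In particular, the points with $d(i)\geq B\ell$ contribute at most
$C\nu^2n/\ell$ to $\|f(s)\|_2^2$. If $K=0$, we are done.

\smallskip\noindent
{\it Near the knots.} Take the indicator of
$\{i\in\mathbb{Z}:d(i)\leq(B+2r)\ell_j\}$, and convolve it $r$ times
with the uniform distribution on $\{0,\ldots,\lceil\ell_j\rceil-1\}$.
Call the result $\chi_j$. It takes values in $[0,1]$, equals $1$ where
$d\leq(B+r)\ell_j$, and vanishes where $d>(B+3r)\ell_j$. It also
satisfies $|\Delta^p\chi_j|\leq2^p\ell_j^{-p}$ for $p\leq r$. The set
\[
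U_j=\{1\leq i\leq n: B\ell_j\leq d(i)\leq2(B+4r)\ell_j\}
\]
is covered by $q\leq CKB$ intervals of length $\ell_j$. Let $\omega_j$
be its weight from the previous step. On $\{1,\ldots,n\}$, the
differences $\Delta^p\chi_j$ with $1\leq p\leq r$ vanish outside
$U_j$. Thus, on this set,
\begin{equation}
\label{eq:cutoff}
|\Delta^p\chi_j|\leq C\ell_j^{-p}\omega_j \quad (1\leq p\leq r),
\qquad \chi_{j+1}\leq\chi_j+1_{U_j} \quad (j<J).
\end{equation}
Let $v,\bar v$ be the sign vectors of the two flows. Since
\eqref{eq:mono} holds entrywise,
$\langle v-\bar v,\chi_jDf\rangle\geq0$. By Lemma \ref{lem:comm} with
$\eta=1$,
\begin{align*}
\tfrac12\tfrac{d}{dt}\|\chi_jf^2\|_1
&=-\langle v-\bar v,D(\chi_jf)\rangle
\leq2\|D(\chi_jf)-\chi_jDf\|_1 \\
&\leq C\big(\|\omega_jDf\|_1+\ell_j^{-r}\|\omega_jf\|_1\big).
\end{align*}
Put $E_j=\|\chi_jf(s_j)^2\|_1$. Integrating over $[s_{j-1},s_j]$, and
using \eqref{eq:quiet} and \eqref{eq:cutoff},
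\[
E_j\leq\|\chi_jf(s_{j-1})^2\|_1+CKB\nu^2\leq E_{j-1}+CKB\nu^2 .
\]

\smallskip\noindent
{\it Summing over scales.} Each entry of a flow moves at speed at most
$2^r$, so $\|f(s_0)\|_\infty\leq\nu+2^{r+1}s_0\leq C\nu$. As $\chi_0$
has at most $CKB$ nonzero entries, $E_0\leq CKB\nu^2$. Hence
$E_J\leq C(J+1)KB\nu^2\leq CK\nu^2\log^2n$. This bounds the
contribution of the points with $d(i)<B\ell$, where $\chi_J=1$.
\end{proof}

It remains to prove the three helper lemmas. For an interval $I$, the
norm $\|\Delta^pf\|_{1,I}$ sums those differences that involve only
points of $I$.

\begin{lemma}
\label{lem:interp}
Let $0\leq p\leq r$.
\begin{itemize}
\item[(a)] If $I$ has $m$ points, then
  $\|\Delta^pf\|_{1,I}\leq C(m^{r-p}\|Df\|_{1,I}+m^{-p}\|f\|_{1,I})$.
\item[(b)] If $1\leq\ell\leq n$, $\omega$ is $\ell$-slow, and
  $m\in(0,\ell]$ is real, then
  \[ \|\omega\Delta^pf\|_1\leq
  C(m^{r-p}\|\omega Df\|_1+m^{-p}\|\omega f\|_1). \]
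\end{itemize}
\end{lemma}

\begin{proof}
Both claims are immediate when $m$ is at most a constant, by expanding
$\Delta^p$. So let $m$ be large in terms of $r$.

(a) Take $I=\{1,\ldots,m\}$. Let $g(i)=P(i/m)$ agree with $f$ at
$1,\ldots,r$, where $P$ is a polynomial of degree less than $r$. For
$p<r$ we have $\Delta^p(f-g)(1)=0$, and so
$\|\Delta^p(f-g)\|_{1,I}\leq m\|\Delta^{p+1}(f-g)\|_{1,I}$. Therefore
\[
\|\Delta^p(f-g)\|_{1,I}\leq m^{r-p}\|Df\|_{1,I}, \qquad 0\leq p\leq r.
\]
By equivalence of norms, $\sup_{[0,1]}|P^{(p)}|\leq C\int_0^1|P|$.
Comparison with a Riemann sum then gives
$\int_0^1|P|\leq2\|g\|_{1,I}/m$ for large $m$. Hence
$\|\Delta^pg\|_{1,I}\leq Cm^{-p}\|g\|_{1,I}$. Finally,
$\|g\|_{1,I}\leq\|f\|_{1,I}+m^r\|Df\|_{1,I}$.

(b) Let $M=\lceil m\rceil\leq n$. Cover $\{1,\ldots,n\}$ by intervals
of $M$ points whose left ends are $\lfloor M/2\rfloor$ apart, with one
more ending at $n$. Any $r+1$ consecutive points lie in one of them,
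and each point lies in at most four. On each, $\omega$ varies by a
factor of at most $e$. Multiply (a) by the maximum of $\omega$ on the
interval, and sum.
\end{proof}

\begin{lemma}
\label{lem:noise}
Assume \eqref{eq:multi}.
\begin{itemize}
\item[(a)] If $I$ has $m$ points, then $|\sum_{i\in I}z_if_i|\leq
  C\nu(m^a\|Df\|_{1,I}+m^{-1/2}\|f\|_{1,I})$.
\item[(b)] For real $m\in(0,n]$, we have $|\langle z,f\rangle|\leq
  C\nu(m^a\|Df\|_1+m^{-1/2}\|f\|_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Summation by parts bounds the left side of (a) by
\[
\nu\sqrt m\,\big(\max_I|f|+\|\Delta f\|_{1,I}\big)\leq
\nu\sqrt m\,\big(\|f\|_{1,I}/m+2\|\Delta f\|_{1,I}\big).
\]
Now use Lemma \ref{lem:interp}(a) with $p=1$. For (b) with $m\geq1$,
sum (a) over a partition into intervals of between $\lfloor m\rfloor$
and $2\lfloor m\rfloor$ points. For $m<1$, use $\|z\|_\infty\leq\nu$.
\end{proof}

\begin{lemma}
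\label{lem:comm}
Let $1\leq\ell\leq n$, let $\omega$ be $\ell$-slow, and suppose that
$|\Delta^p\chi|\leq C\ell^{-p}\omega$ for $1\leq p\leq r$. Then for
all $\eta\in(0,1]$,
\[
\|D(\chi f)-\chi Df\|_1\leq
C\eta\|\omega Df\|_1+C(\eta\ell)^{-r}\|\omega f\|_1 .
\]
\end{lemma}

\begin{proof}
By the discrete Leibniz rule, the $i$th entry of $D(\chi f)-\chi Df$
is
\[
\sum_{p=1}^r\binom rp\Delta^p\chi(i)\,\Delta^{r-p}f(i+p).
\]
Since $\omega(i)\leq e^r\omega(i+p)$, the norm is at most
$C\sum_{p=1}^r\ell^{-p}\|\omega\Delta^{r-p}f\|_1$. Apply Lemma
\ref{lem:interp}(b) with $m=\eta\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Let $\nu_0$ be the smallest $\nu$ for which \eqref{eq:multi} holds. A
union bound gives $\Pr(\nu_0>t)\leq2n^2e^{-t^2/(2\sigma^2)}$.
Consequently,
\begin{equation}
\label{eq:tail}
\E\nu_0^4\leq C\sigma^4\log^2n, \qquad
\E\big(\nu_0-4\sigma\sqrt{\log n}\big)_+^2\leq C\sigma^2/n .
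\end{equation}
Also $L^2\leq4^rn$. So by Lemma \ref{lem:basic}(b),
\begin{equation}
\label{eq:disc}
\|\beta^{(k)}-\Phi_{k\epsilon}y\|_2^2\leq C\sigma^2
\quad\text{whenever $nk\epsilon^2\leq\sigma^2$}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
Two uses of Lemma \ref{lem:basic}(a) give
\[
\|\Phi_sy-\beta^*\|_2\leq2\|\beta^*-b\|_2
+\|\Phi_s(b+z)-\Phi_sb\|_2+\|\Phi_s\beta^*-\beta^*\|_2 .
\]
Theorem \ref{thm:stable} is deterministic, so we may apply it to the
middle term with $\nu=\max\{\sigma,\nu_0\}$. Since
$Q(s/\nu)\leq(\nu/\sigma)^2Q(s/\sigma)$, the result follows from
\eqref{eq:tail} and \eqref{eq:disc}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
Write $\hbeta=\hbeta_\lambda(y)$, $b_0=\hbeta_\lambda(\beta^*)$ and
$\df=\df(\lambda)$. By \eqref{eq:mono} and \eqref{eq:kkt},
$\|\hbeta-b_0\|_2^2\leq\langle z,\hbeta-b_0\rangle$. Taking
expectations,
\[
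V\leq\E\|\hbeta-b_0\|_2^2\leq\sigma^2\df .
\]
The bound on $\|b_0-\beta^*\|_2^2$ follows by the triangle inequality.

Next, let $\hbeta'$ be an independent copy of $\hbeta$, and put
$f=\hbeta-\hbeta'$. Cut $\{1,\ldots,n\}$ between $i$ and $i+1$ at each
knot $i$ of $f$. This produces $q=\|Df\|_0+1\leq n$ intervals, each
with $\|Df\|_{1,I}=0$. Lemma \ref{lem:noise}(a) and Cauchy--Schwarz
give $\langle z,f\rangle\leq C\nu_0\sqrt q\,\|f\|_2$. By \eqref{eq:df},
$\E q\leq2\,\df$. By \eqref{eq:tail},
\[
\E[\nu_0^2q]\leq32\sigma^2\log n\cdot\E q
+2n\,\E\big(\nu_0-4\sigma\sqrt{\log n}\big)_+^2
\leq C\sigma^2\df\log n .
\]
Since $\E\|f\|_2^2=2V$, we conclude that
\[
\sigma^2\df=\E\langle z,f\rangle\leq C(\sigma^2\df\cdot V\log n)^{1/2},
\]
and hence $\sigma^2\df\leq CV\log n$.

Finally, suppose that $\psi$ is a unit vector with
$\lambda\|D\psi\|_1\leq\sigma/2$. By \eqref{eq:kkt},
$|\langle y-\hbeta,\psi\rangle|\leq\sigma/2$, so
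$\langle\hbeta,\psi\rangle$ has variance at least $\sigma^2/4$. The
constant unit vector qualifies, so $V\geq\sigma^2/4$. A fixed smooth
bump, stretched over $m\geq C$ consecutive points and normalized, has
$\|D\psi\|_1\leq Cm^{-a}$. It qualifies when
$m=\lceil C\max\{1,(\lambda/\sigma)^{1/a}\}\rceil$ with $C$ large
enough. There are $\lfloor n/m\rfloor$ such bumps with disjoint
supports, so $V\geq\lfloor n/m\rfloor\sigma^2/4$. The two lower bounds
give $\sigma^2Q(\lambda/\sigma)\leq CV$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The second inequality follows from Lemma \ref{lem:exact}. For the
first, note that $nk\epsilon^2=n\lambda^2/k\leq\sigma^2$. If $r=1$,
use \eqref{eq:disc}, $\df(\lambda)\geq1$, and the identity
$\Phi_\lambda y=\hbeta_\lambda(y)$ of \citet{steidl}.

Let $r\geq2$. Averaging over a vector $b$ distributed as
$\hbeta_\lambda(y)$, and using \eqref{eq:df},
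\begin{equation}
\label{eq:approx}
\inf_b\big\{\|\beta^*-b\|_2^2+\sigma^2\|Db\|_0\log^3n\big\}
\leq R(\lambda)+\sigma^2\df(\lambda)\log^3n .
\end{equation}
Lemmas \ref{lem:basic}(c) and \ref{lem:exact} give, for all
$s\leq\lambda$,
\begin{equation}
\label{eq:bias}
\|\Phi_s\beta^*-\beta^*\|_2^2\leq18\big(R(\lambda)
+\sigma^2\df(\lambda)\big), \qquad
Q(\lambda/\sigma)\leq C\,\df(\lambda).
\end{equation}
Substitute these bounds into Corollary \ref{cor:oracle} with
$s=\lambda$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:spline} and \ref{cor:stop}}
\label{app:cors}

\begin{proof}[Proof of Corollary \ref{cor:spline}]
Fix a smooth $\Psi:\R\to[0,1]$ supported in $(-1/2,1/2)$, with
$\Psi(0)=1$. Define
\[
w(t)=\sum_i\sign\big((D\beta^*)_i\big)\,\Psi\big((t-i)/\ell\big).
\]
The nonzero summands have disjoint supports inside $(0,n-r+1)$. So the
restriction of $w$ to $\{1,\ldots,n-r\}$ lies in $\Sign(D\beta^*)$,
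and the entries of $D^Tw$ are, up to sign, $r$th differences of the
function $w$. Hence $\|D^Tw\|_2^2\leq Cn\ell^{-2r}$. With
$s=\sigma\ell^a$, Lemma \ref{lem:basic}(c) gives
$\|\Phi_s\beta^*-\beta^*\|_2^2\leq C\sigma^2n/\ell$. Also
$\|D\beta^*\|_0\leq n/\ell$ and $Q(s/\sigma)\leq2n/\ell$. Apply
Corollary \ref{cor:oracle} with $b=\beta^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stop}]
Fix $\lambda>0$. Let $k=\min\{\lfloor\lambda/\epsilon\rfloor,n^{2r+1}\}$
and $s=k\epsilon$. Then $s\leq\lambda$ and $nk\epsilon^2\leq\sigma^2$.
At least one of $\lambda\leq\sigma$, $s\geq\lambda/2$ and
$s=\sigma n^r$ holds, and each implies
$Q(s/\sigma)\leq2Q(\lambda/\sigma)$. Write
$e_j=\|\beta^{(j)}-\beta^*\|_2$. The input $y+z'$ has noise level
$\sqrt2\,\sigma$, which changes the bound in Corollary
\ref{cor:oracle} by a constant factor. So \eqref{eq:approx},
\eqref{eq:bias} and Lemma \ref{lem:exact} give
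$\E e_k^2\leq C\log^4n\cdot R(\lambda)$.

The vector $z-z'$ is independent of the iterates. Let $Z$ be its
largest absolute inner product with the unit vectors in the nonzero
directions $\beta^{(j)}-\beta^{(k)}$, $j\leq n^{2r+1}$ (and $Z=0$ if
there are none). Then $\E Z^2\leq C\sigma^2\log n$. The definition of
$\hat k$ gives $e_{\hat k}^2\leq e_k^2+2Z(e_{\hat k}+e_k)$, so
$e_{\hat k}\leq e_k+2Z$. Since $\sigma^2\leq CR(\lambda)$ by Lemma
\ref{lem:exact}, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:image}}
\label{app:image}

\begin{proof}[Proof of part (a)]
Put $h=\hbeta_\lambda(y)-\beta^*$ and $\nu=4\sigma\sqrt{\log n}$, so
that $\lambda=4\nu N^{1/4}$. With probability at least $1-2n^{-6}$,
the sum of $z$ over every rectangle $P$ is at most $\nu\sqrt{|P|}$ in
absolute value. By \eqref{eq:kkt}, we always have
$\|h\|_2\leq\|z\|_2+4\lambda N$. So by Cauchy--Schwarz, the
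complementary event contributes at most $C\sigma^2$ to the risk. We
work on the good event, starting from another consequence of
\eqref{eq:kkt}:
\begin{equation}
\label{eq:basic}
\|h\|_2^2\leq\langle z,h\rangle
-\lambda\big(\|D(\beta^*+h)\|_1-\|D\beta^*\|_1\big).
\end{equation}

\smallskip\noindent
{\it The penalty term.} Split column $j$ into two half-columns indexed
by the depth $d=1,\ldots,H$ from the edge: $u_d=h_{H+d,j}$ below, and
$u_d=-h_{H+1-d,j}$ above. Let $\Gamma$ be the sum of the absolute
horizontal differences of $h$. Summing over the $2N$ half-columns $u$,
\[
\|D(\beta^*+h)\|_1-\|D\beta^*\|_1\geq
\Gamma+\sum_u\Big(\sum_{d<H}|u_d-u_{d+1}|-u_1\Big).
\]
With $w_d=1-\sqrt{d/H}$, we have $0\leq w_{d-1}-w_d\leq(dH)^{-1/2}$
and
\[
u_1=\sum_{d<H}w_d(u_d-u_{d+1})+\sum_{d\leq H}(w_{d-1}-w_d)u_d .
\]
Put $W=\sum_u\sum_{d<H}\sqrt{d/H}\,|u_d-u_{d+1}|$. By Cauchy--Schwarz,
\begin{equation}
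\label{eq:pen}
\|D(\beta^*+h)\|_1-\|D\beta^*\|_1\geq
\Gamma+W-2\sqrt{\log(eH)}\,\|h\|_2 .
\end{equation}

\smallskip\noindent
{\it The noise term.} Partition the columns into strips $T$ of width
between $\sqrt N$ and $4\sqrt N$. On each side of the edge, partition
the depths into blocks $I=[2^p,2^{p+1})\cap\{1,\ldots,H\}$. This gives
at most $2\sqrt N\log_2N$ rectangles $P=I\times T$. On each one, write
$h$ as the sum of its deviation from the row means, the deviation of
the row means from the overall mean, and the overall mean. Summation
by parts in the first two pieces gives
\[
\sum_{P}zh\leq2\nu\sqrt{|T|}\;\Gamma_P
+2\nu\sqrt{|I|/|T|}\;\Gamma'_P+\nu\|h\|_{2,P},
\]
where $\Gamma_P$ and $\Gamma'_P$ sum the absolute horizontal and
vertical differences of $h$ within $P$. We have
$2\nu\sqrt{|T|}\leq\lambda$. For $d\in I$ we have $|I|\leq d$, so
$2\nu\sqrt{|I|/|T|}\leq\lambda\sqrt{d/H}$. Summing over rectangles,
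\[
\langle z,h\rangle\leq\lambda(\Gamma+W)
+\nu\big(2\sqrt N\log_2N\big)^{1/2}\|h\|_2 .
\]
With \eqref{eq:basic} and \eqref{eq:pen}, this gives
$\|h\|_2^2\leq C\nu^2\sqrt N\log N$, as required.
\end{proof}

\begin{proof}[Proof of part (b)]
Call column $j$ {\it inverted} if $z_{H+2,j}-z_{H+1,j}>\sigma$. Columns
are inverted independently, each with probability greater than $0.23$.
With probability tending to one, at least $N/5$ columns are inverted
and
\[
\|z\|_\infty\leq2\sigma\sqrt{\log n}\leq A/2, \qquad
0.9\,\sigma N\leq\|z\|_2\leq1.1\,\sigma N, \qquad
\Big|\sum_jz_{H+1,j}\Big|\leq\frac{\sigma N}{100}.
\]
We work on this event, with $N$ large. Let
$k_1=\lceil AH/(4\epsilon)\rceil$, so that
$AH/4\leq k_1\epsilon\leq AH/3$.

\smallskip\noindent
{\it The edge survives until step $k_1$.} For $s<AH$ we have
$\Phi_s\beta^*=(1-s/(AH))\beta^*$. Indeed, \eqref{eq:flow} holds with
$v=0$ on horizontal differences and $v=\min\{i,N-i\}/H$ on the
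differences of row $i$ minus row $i+1$. Since $L^2\leq16n$, Lemma
\ref{lem:basic}(b) gives
\[
\|\beta^{(k)}-\Phi_{k\epsilon}y\|_2^2\leq32n\epsilon\cdot AH/3
\leq(A/8)^2, \qquad k\leq k_1 .
\]
By Lemma \ref{lem:basic}(a), for $k\leq k_1$ every entry of
$\beta^{(k)}$ in the upper half is at least $2A/3-A/2-A/8>0$.
Likewise, every entry in the lower half is negative.

\smallskip\noindent
{\it Early steps.} A pixel moves by at most $4\epsilon$ per step. If
$k\epsilon<\sigma/8$, then
$\|\beta^{(k)}-\beta^*\|_2\geq\|z\|_2-4k\epsilon N\geq0.4\,\sigma N$.

\smallskip\noindent
{\it Intermediate steps.} Let $M_k=\sum_j(\beta^{(k)}-\beta^*)_{H+1,j}$.
Horizontal contributions to the update cancel in this sum. So for
$k\leq k_1$,
\[
M_{k+1}-M_k=\epsilon\sum_j\Big(1+
\sign\big(\beta^{(k)}_{H+2,j}-\beta^{(k)}_{H+1,j}\big)\Big).
\]
Every summand is nonnegative. As long as $8k\epsilon\leq\sigma$, the
summand of an inverted column equals 2. Hence, if
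$k\epsilon\geq\sigma/8$ and $k\leq k_1$,
\[
M_k\geq-\frac{\sigma N}{100}+\frac{2N}{5}\cdot\frac{\sigma}{8}
=\frac{\sigma N}{25}, \qquad
\|\beta^{(k)}-\beta^*\|_2^2\geq\frac{M_k^2}{N}\geq\frac{\sigma^2N}{625}.
\]

\smallskip\noindent
{\it Late steps.} We claim that $\|\beta^{(k)}\|_2\leq0.8AN$ for all
$k\geq k_1$. At $k_1$, Lemma \ref{lem:basic}(a) bounds the norm by
$0.75AN+1.1\sigma N+A/8$, which suffices for large $N$. For the
inductive step, the update gives
\[
\|\beta^{(k+1)}\|_2^2\leq\|\beta^{(k)}\|_2^2
-2\epsilon\|D\beta^{(k)}\|_1+16n\epsilon^2 .
\]
So the norm does not increase unless $\|D\beta^{(k)}\|_1<8n\epsilon$.
In that case all entries of $\beta^{(k)}$ lie within $8n\epsilon$ of
their mean, which equals the mean of $z$ at every step. Then
$\|\beta^{(k+1)}\|_\infty\leq A/2+8n\epsilon+4\epsilon\leq0.8A$, and
the claim follows. Since $\|\beta^*\|_2=AN$, we get
$\|\beta^{(k)}-\beta^*\|_2\geq AN/5$ for all $k\geq k_1$.

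In each of the three ranges, the squared error is at least
$\sigma^2N/625=\sigma^2n^{1/2}/625$.
\end{proof}

\end{document}
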